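# Universal Approximation by Weakly Convex Functions: A Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun & Yu [2019] showed that, on a closed or open convex subset of $\mathbb{R}^p$, every continuous function vanishing at infinity is a uniform limit of continuous weakly convex functions vanishing at infinity. We give a short, self-contained proof. We round the target to finitely many values and take the maximum of finitely many terms, each one a value minus a multiple of a squared distance. A single two-sided inequality shows both that this maximum is close to the target and that it is zero outside a compact set. The proof needs no density theorem, smoothing, extension or cutoff, and it covers every convex subset of $\mathbb{R}^p$ at once. The same formula interpolates any finite dataset in which equal inputs have equal outputs.

## 1 Introduction

A class of functions is useful in nonparametric estimation only if it comes close to the functions one hopes to estimate. Convex functions often fail this test. Sun & Yu [2019] therefore proposed to work with *weakly* convex functions, which become convex after a quadratic is added. Their main theorem (Theorem 6 there) says that, for closed or open convex $\mathbb{X}\subseteq\mathbb{R}^p$, the weakly convex members of $\mathcal{C}_0(\mathbb{X})$ are dense in $\mathcal{C}_0(\mathbb{X})$, the space of continuous functions vanishing at infinity. Shumaylov et al. [2024] later used this to prove that input weakly convex neural networks are universal on compact domains.

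The theorem can be deduced from classical tools. Compactly supported smooth functions have bounded Hessians, so either mollification or the Stone–Weierstrass theorem will do. The most direct tool, and the closest to this note, is the sup-convolution

$$g^M(\mathbf{x})=\sup_{\mathbf{y}\in\mathbb{X}}\big\{g(\mathbf{y})-M\|\mathbf{x}-\mathbf{y}\|^2\big\}, \tag{1}$$

see [Moreau, 1965; Lasry & Lions, 1986] and the short account in [Bernard, 2010, Lemmas 1 and 2]. For bounded, uniformly continuous $g$, it is weakly convex and converges uniformly to $g$ as $M\to\infty$. On an open domain, however, it need not vanish at infinity, so a further construction is required.

*The point of this note is that rounding the values of $g$ before applying (1) settles continuity, accuracy and vanishing at infinity together.* The ingredients are old. The convexity property of squared distances that we use goes back to Asplund [1969]. Slicing the range of a function into pairs of separated level sets is a familiar device, used for instance by Brosowski & Deutsch [1981] to prove the Stone–Weierstrass theorem. Our contribution is the short proof obtained by combining them, and none of these results is assumed in it.

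In §2 we show what goes wrong with the obvious constructions. In §3 we fix definitions and check that our formula is weakly convex. In §4 we prove the interpolation and approximation theorems. We compare the argument with the classical ones in §5 and conclude in §6.

## 2 Motivating Example

Take $\mathbb{X}=(-1,1)$ and $g(x)=1-|x|$. On this domain, vanishing at infinity means tending to $0$ at $\pm1$. For $M\ge1$ and $\frac1{2M}\le x<1$, the choice $y=x-\frac1{2M}$ in (1) gives

$$g^M(x)\ge g(x)+\frac1{4M}.$$

Hence $g^M\notin\mathcal{C}_0(\mathbb{X})$, however large $M$ is.

Keeping only finitely many of the parabolas in (1) does not give a general solution either. On $\mathbb{X}=\mathbb{R}$ their maximum tends to $-\infty$. Including the constant $0$ in the maximum repairs this, but then negative targets cannot be approximated. We need a piece that equals $0$ wherever $|g|$ is small and falls steeply away from that set. This suggests replacing the distance to a *point* by the distance to a *set*.

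## 3 Weakly Convex Functions

Throughout, $\mathbb{X}\subseteq\mathbb{R}^p$ is nonempty and convex, $\|\cdot\|$ is the Euclidean norm, and $d(\mathbf{x},A)=\inf_{\mathbf{a}\in A}\|\mathbf{x}-\mathbf{a}\|$. A function $f:\mathbb{X}\to\mathbb{R}$ is weakly convex, written $f\in\mathcal{WC}(\mathbb{X})$, if there is $M\ge0$ such that

$$f(\lambda\mathbf{x}+(1-\lambda)\mathbf{y})\le\lambda f(\mathbf{x})+(1-\lambda)f(\mathbf{y})+M\lambda(1-\lambda)\|\mathbf{x}-\mathbf{y}\|^2 \tag{2}$$

for all $\mathbf{x},\mathbf{y}\in\mathbb{X}$ and $\lambda\in[0,1]$. This is the definition of Sun & Yu [2019] with $\sigma=-M$, after restoring the weights $\lambda$ and $1-\lambda$ that a misprint omits there. All norms on $\mathbb{R}^p$ are equivalent, so they all give the same class. Expanding the squares shows that (2) says exactly that $f+M\|\cdot\|^2$ is convex.

We use only one family of such functions.

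**Theorem 1** (cf. Asplund [1969])**.** *Let $A_1,\dots,A_n\subseteq\mathbb{X}$ be nonempty, let $t_1,\dots,t_n\in\mathbb{R}$, and let $M>0$. Then*

$$f(\mathbf{x})=\max_{i}\big\{t_i-M\,d(\mathbf{x},A_i)^2\big\} \tag{3}$$

*is continuous and weakly convex on $\mathbb{X}$.*

*Proof.* Distance functions are continuous, hence so is the finite maximum $f$. The function

$$f(\mathbf{x})+M\|\mathbf{x}\|^2=\sup_{i,\ \mathbf{a}\in A_i}\big\{t_i-M\|\mathbf{a}\|^2+2M\langle\mathbf{a},\mathbf{x}\rangle\big\}$$

is a supremum of affine functions, hence convex. ∎

## 4 Universal Approximator

When the sets in (3) are single points, we recover the interpolation result of Sun & Yu [2019, Theorem 5]. It is not needed later, but it shows the mechanism: for large $M$, a term cannot attain the maximum far from its own set.

**Theorem 2.** *Let $(\mathbf{x}_1,y_1),\dots,(\mathbf{x}_n,y_n)\in\mathbb{X}\times\mathbb{R}$, with $y_i=y_j$ whenever $\mathbf{x}_i=\mathbf{x}_j$. Then some $f\in\mathcal{WC}(\mathbb{X})$ satisfies $f(\mathbf{x}_j)=y_j$ for every $j$.*

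*Proof.* Choose $M>0$ with $M\|\mathbf{x}_i-\mathbf{x}_j\|^2\ge y_i-y_j$ for all $i,j$, and take $A_i=\{\mathbf{x}_i\}$ and $t_i=y_i$ in (3). At $\mathbf{x}_j$, the $j$-th term equals $y_j$ and no term exceeds it. ∎

We write $g\in\mathcal{C}_0(\mathbb{X})$ if $g:\mathbb{X}\to\mathbb{R}$ is continuous and, for every $\eta>0$, there is a compact $K\subseteq\mathbb{X}$ with $|g|<\eta$ on $\mathbb{X}\setminus K$. Such a function is bounded. Rounding turns it into a finite "dataset" whose inputs are sets.

**Theorem 3.** *Let $\mathbb{X}\subseteq\mathbb{R}^p$ be convex, $g\in\mathcal{C}_0(\mathbb{X})$ and $\epsilon>0$. There is a continuous $f\in\mathcal{WC}(\mathbb{X})$ that is zero outside a compact subset of $\mathbb{X}$ and satisfies $\|f-g\|_\infty<\epsilon$. In particular, $\mathcal{WC}(\mathbb{X})\cap\mathcal{C}_0(\mathbb{X})$ is dense in $\mathcal{C}_0(\mathbb{X})$.*

*Proof.* Choose a compact $K\subseteq\mathbb{X}$ outside which $|g|<\epsilon/3$. For $t\in\epsilon\mathbb{Z}$ put

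$$A_t=\{\mathbf{x}\in\mathbb{X}:|g(\mathbf{x})-t|\le\epsilon/2\},\qquad B_t=\{\mathbf{x}\in\mathbb{X}:|g(\mathbf{x})-t|\ge2\epsilon/3\}.$$

The sets $A_t$ cover $\mathbb{X}$, and $T=\{t:A_t\ne\emptyset\}$ is finite because $g$ is bounded.

The sets $A_t$ and $B_t$ are disjoint and closed in $\mathbb{X}$. One of them lies in $K$ and so is compact: $B_t$ if $t=0$, and $A_t$ otherwise. If both are nonempty, the distance to the other set has a positive minimum on the compact one. Thus there is $\delta>0$ with $d(\mathbf{x},A_t)\ge\delta$ for all $t\in T$ and $\mathbf{x}\in B_t$. Take $M$ with $M\delta^2>\max T-\min T$, and let

$$f(\mathbf{x})=\max_{t\in T}\big\{t-M\,d(\mathbf{x},A_t)^2\big\}. \tag{4}$$

By Theorem 1, $f$ is continuous and weakly convex.

Given $\mathbf{x}\in\mathbb{X}$, pick $s\in T$ with $\mathbf{x}\in A_s$, and let $t$ attain the maximum in (4). Then

$$s\;\le\;f(\mathbf{x})=t-M\,d(\mathbf{x},A_t)^2\;\le\;t. \tag{5}$$

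This gives $M\,d(\mathbf{x},A_t)^2\le t-s<M\delta^2$, so $\mathbf{x}\notin B_t$. Hence $s$ and $t$ both differ from $g(\mathbf{x})$ by less than $2\epsilon/3$, and by (5) so does $f(\mathbf{x})$. If $\mathbf{x}\notin K$, it follows that $|s|,|t|<\epsilon$. Since $s,t\in\epsilon\mathbb{Z}$, both are then $0$, and (5) gives $f(\mathbf{x})=0$. ∎

Theorem 3 contains Theorem 6 of Sun & Yu [2019], in which $\mathbb{X}$ is closed or open. Their definition of $\mathcal{C}_0(\mathbb{X})$ allows one to insist that $K$ be convex. The proof covers that reading too, since $f$ vanishes outside the same $K$ that was chosen for $g$.

## 5 Why Rounding?

We compare the proof with the three classical routes to the same statement. Sun & Yu [2019] give no proof in their main text, and we have not seen their appendix, so we attribute none of these routes to them.

- **Stone–Weierstrass.** One constructs smooth bump functions, checks that the resulting algebra lies in $\mathcal{C}_0(\mathbb{X})$, separates points and vanishes nowhere, and derives weak convexity from a Hessian bound. The approximation itself is left to the locally compact Stone–Weierstrass theorem.
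- **Mollification.** One extends $g$ to $\mathbb{R}^p$, in different ways for closed and open $\mathbb{X}$, and cuts it off. One then convolves, estimates the error by uniform continuity, controls the support and bounds the Hessian.
- **Sup-convolution.** One shows that members of $\mathcal{C}_0(\mathbb{X})$ are uniformly continuous, estimates $g^M-g$, and shows that the infinite supremum (1) is continuous and weakly convex. By §2 this does not finish the proof. One must also modify $g$ first, say by a cutoff, and check that the support stays inside a compact subset of $\mathbb{X}$.

Our proof shortens the third route. Indeed, (4) is the sup-convolution of $g$ rounded to the nearest multiple of $\epsilon$, with ties rounded up. Because the rounded function takes finitely many values, continuity of $f$ is immediate, and the separation of finitely many pairs of sets takes the place of uniform continuity. Because those values are multiples of $\epsilon$, the two bounds in (5) are exactly zero wherever $|g|<\epsilon/3$. The error estimate therefore also gives compact support, and both the cutoff and the separate support estimate disappear.

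## 6 Conclusions

The single formula (3) proves both expressiveness theorems of Sun & Yu [2019], on any convex subset of $\mathbb{R}^p$. Applied to the points of a consistent finite dataset, it interpolates. Applied to the level bands of a continuous function vanishing at infinity, it gives a compactly supported uniform approximation. The proof rests on two elementary facts: a supremum of affine functions is convex, and a compact set lies at positive distance from a disjoint closed set.
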